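\documentclass[twocolumn,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathrm{GIRG}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\ba}{\boldsymbol{\alpha}}

\begin{document}
\title{A short proof that weak network geometry is always detectable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hidden vertex positions leave a fainter trace on a network as its temperature $T$ grows. Michielan and Stegehuis found, by optimizing over the scales of all weights and distances in a subgraph, that this trace never disappears: for $k>2T$, the number of $k$-cliques on vertices of restricted degree separates a geometric power-law random graph from the Chung--Lu model. We give a short, self-contained proof that needs no optimization program. Detection follows from the birthday problem. The sharpness of the condition $k>2T$ and the optimal degree restriction follow from one application of H\"older's inequality. The proof covers all temperatures at once, uses the observed degrees, and yields a test whose error probabilities vanish. We also prove, for every subgraph, that expected counts without a degree restriction scale alike in the two models when $1/T\le 1/(\tau-1)$, where $\tau$ is the degree exponent.
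\end{abstract}

\maketitle

\section{Introduction}
In many networks, similar vertices link more often than dissimilar ones. Latent-space models express this through a hidden position for each vertex, and they produce heavy-tailed degrees through a hidden weight~\cite{serrano2008,krioukov2010,bringmann2019}. A temperature $T$ controls how much the positions matter. For $1/T>1$ most edges are short. For $1/T<1$, the weakly geometric regime, long edges dominate, and several real networks are best described in this way~\cite{kolk2024}.

An observer who sees only the edges must decide whether there are positions at all. When degrees are homogeneous, triangles answer this question well~\cite{bubeck2016}. When degrees follow a power law with exponent $\tau\in(2,3)$, hubs create many triangles without any geometry. For $1/T>1$ the remedy is to discount or discard the hubs~\cite{michielan2022,friedrich2024}. Weak geometry is harder to see: for $1/T<2/\tau$, the clustering coefficient decays at the same rate as in a non-geometric network~\cite{kolk2022}.

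Michielan and Stegehuis~\cite{source} found that geometry is nevertheless detectable at every temperature, by counting $k$-cliques with $k>2T$ among vertices of degree at most $n^\alpha$. They also gave the best $\alpha$ and the resulting gap between the two models. Their derivation, the only one we know for $1/T<1$, assigns an exponent to each weight and each pairwise distance of a subgraph. It maximizes over these exponents under triangle-inequality constraints, a problem they cast as a mixed-integer program, following~\cite{michielan2024}. For cliques they take the optimizer to be symmetric and compare the breakpoints of the objective. Weights stand in for degrees, and expected counts for typical ones.

This paper replaces that derivation by one comparison. Suppose that $T\geq1$ and that, without geometry, $k$ given vertices connect pairwise with a small probability $q$. They then form a clique with probability $q^{k(k-1)/2}$. With geometry, they form a clique as soon as they share a cell of volume $q^T$, which has probability $q^{T(k-1)}$. The second probability is the larger one exactly when $k>2T$. The birthday problem turns this observation into a test, and H\"older's inequality shows that no other arrangement of the positions does better. We never have to describe the joint law of the distances or assume that an optimizer is symmetric.

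The statistic, the thresholds and the extremal configurations are due to~\cite{source}, and our tools are classical. Cliques inside small regions appear at low temperature in~\cite{blasius2018,michielan2021,michielan2022}. First-moment bounds for cliques on low-weight vertices appear in~\cite{janson2010}. Our use of H\"older's inequality, with one factor per vertex, is borrowed from the estimate of the point-vortex partition function in~\cite{caglioti1992}. What is new is that these tools suffice for the whole result.

\paragraph*{Organization of the paper.}
Section~\ref{sec:model} defines the models and the statistic, and Section~\ref{sec:motif} proves three short estimates. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:plain}, on which the main theorem does not depend, treats counts without a degree restriction. Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}
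Fix $\tau\in(2,3)$, $d\geq1$ and $T\in(0,\infty)$. Each vertex $i\in[n]$ has a weight $w_i$ with $\Prob(w_i>y)=y^{1-\tau}$ for $y\geq1$, and a uniform position $x_i$ on the unit $d$-dimensional torus with the maximum norm. All these variables are independent. Given them, edges are independent. The Chung--Lu model (CL)~\cite{chung2002} joins $i$ and $j$ with probability
\begin{equation}
 q_{ij}=\min(1,u_iu_j),\qquad u_i:=w_i/\sqrt{\mu n}.
\end{equation}
The geometric inhomogeneous random graph (GIRG) of~\cite{source} uses $\min(1,u_iu_j/|x_i-x_j|^{d})^{1/T}$ when $1/T>1$, and $\min(1,u_iu_j/|x_i-x_j|^{d/T})$ when $1/T<1$. Since distances are below one, both cases read
\begin{equation}\label{eq:p}
 p_{ij}=\min\Big(1,\frac{q_{ij}^{\,t}}{|x_i-x_j|^d}\Big)^{1/T},\quad t:=\max(T,1),
\end{equation}
and this formula also covers $T=1$. In~\cite{source}, $\mu$ is the mean weight. Any positive constant will do, and changing it in one model only does not affect our results. In particular, detection will not rest on a constant-factor difference in average degree.

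Let $H$ be a graph on $[k]$ with edge set $\mathcal E_H$, and let $\ba\in(0,1)^k$. The statistic $N_H(\ba)$ counts the tuples $(v_1,\dots,v_k)$ of distinct vertices such that $v_iv_j$ is an edge for all $ij\in\mathcal E_H$ and $\deg(v_i)\leq n^{\alpha_i}$ for all $i$. Following~\cite{source}, its distinguishing power is
\begin{equation}\label{eq:BW}
 B_W(H)=\sup_{\ba}\limsup_{n\to\infty}\frac{1}{\log n}\log\frac{\E N_H^{\G}(\ba)}{\E N_H^{\CL}(\ba)},
\end{equation}
where the supremum is over those $\ba$ with $\E N_H^{\G}(\ba)\to\infty$. The value $\alpha_i=0$, which stands for bounded degrees in~\cite{source}, is approached as a limit.

Throughout, $H$ and $\ba$ are fixed and $n$ is large. We write $a\lesssim b$ if $a\leq(\log n)^Cb$ for a constant $C$ that does not depend on $n$ or the weights, and $a\approx b$ if $a\lesssim b\lesssim a$. The symbol $\E_x$ averages over the positions only, and $\E[X;A]$ means $\E[X\mathbf 1_A]$.

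\section{Motif probabilities: all $1/T>0$}\label{sec:motif}
Given the weights, the vertices $1,\dots,k$ carry all edges of $H$ with probability
\begin{equation}
 P_H=\E_x\prod_{ij\in\mathcal E_H}p_{ij},\qquad Q_H=\prod_{ij\in\mathcal E_H}q_{ij}
\end{equation}
in the GIRG and the Chung--Lu model, respectively. The only spatial integral we need concerns a single edge.

\begin{lemma}\label{lem:edge}
For fixed $s>0$ we have $\E_xp_{ij}^s\lesssim q_{ij}^{\min(s,t)}$. Moreover, $\E_xp_{ij}\geq q_{ij}$.
\end{lemma}
\begin{proof}
Write $p=p_{ij}$ and $q=q_{ij}\geq1/(\mu n)$. Whatever $x_i$ is, $U=(2|x_i-x_j|)^d$ is uniform on $[0,1]$. As $t/T\geq1$,
\[
 \E_xp^t\leq2^d\,\E_x\min(1,q^t/U)=2^dq^t\big(1+t\log\tfrac1q\big)\lesssim q^t.
\]
For $s>t$ use $p^s\leq p^t$, and for $s<t$ use Jensen's inequality. Finally, $p\geq q$ if $T\geq1$, and $p=1$ on $\{U\leq q\}$ if $T<1$.
\end{proof}

The next lemma handles all dependencies between edges.

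\begin{lemma}\label{lem:holder}
Every graph $H$ on $k$ vertices satisfies
\begin{equation}\label{eq:holder}
 P_H\lesssim Q_H^{\min(1,\,2t/k)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $S_i=\prod_{j:ij\in\mathcal E_H}p_{ij}^{k/2}$. Each edge has two endpoints, so $\prod_{ij\in\mathcal E_H}p_{ij}=\prod_iS_i^{1/k}$. Given $x_i$, the factors of $S_i$ are independent, and their means do not depend on $x_i$. H\"older's inequality therefore gives
\[
 P_H\leq\prod_{i=1}^k(\E_xS_i)^{1/k}=\prod_{ij\in\mathcal E_H}\big(\E_xp_{ij}^{k/2}\big)^{2/k}.
\]
Now apply Lemma~\ref{lem:edge} with $s=k/2$.
\end{proof}

It remains to pass from the observed degrees to the hidden weights, which is routine.

\begin{lemma}\label{lem:deg}
Let $L$ be a sufficiently large fixed power of $\log n$, and fix $\alpha\in(0,1)$. In either model, with probability at least $1-ne^{-n^\alpha/6}$, every vertex $v$ satisfies
\begin{equation}\label{eq:sandwich}
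 w_v\leq n^\alpha/L\ \Rightarrow\ \deg(v)\leq n^\alpha\ \Rightarrow\ w_v\leq Ln^\alpha.
\end{equation}
Furthermore, with $A=\{w_i\leq Ln^{\alpha_i}\text{ for all }i\in[k]\}$,
\begin{equation}\label{eq:means}
\begin{aligned}
 \E N_H^{\G}(\ba)&\approx n^k\,\E[P_H;A],\\
 \E N_H^{\CL}(\ba)&\approx n^k\,\E[Q_H;A].
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Given $w_v$ and $x_v$, the degree of $v$ is binomial. Its mean is $\approx\min(w_v,n)$, because $\E_xp_{vj}\approx q_{vj}$ by Lemma~\ref{lem:edge} and the weights have finite mean. The mean degree is thus at most $n^\alpha/2$ if $w_v\leq n^\alpha/L$, and at least $2n^\alpha$ if $w_v>Ln^\alpha$. Chernoff's bound and a union bound give~\eqref{eq:sandwich}.

Let $f$ be $P_H$ or $Q_H$, and define $A'$ like $A$ with $1/L$ in place of $L$. Both events have probability $1-o(1)$. By~\eqref{eq:sandwich}, the expected count lies between $(n-k)^k\E[f;A']$ and $n^k\E[f;A]$, up to an error that decays faster than any power of $n$. This error is negligible, since $f\geq n^{-C}$ for a constant $C$. The two bounds match because
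\begin{align*}
 \E[f\mid A]&\leq\E[f\mid A,\ w_1,\dots,w_k\geq L^2]\\
 &=\E[f(L^2w)\mid A']\lesssim\E[f\mid A'].
\end{align*}
These three steps use that $f$ increases in each of the independent weights, that the weight law is scale invariant, and that multiplying all weights by $L^2$ multiplies each edge probability by at most $L^{4t/T}$.
\end{proof}

\section{Degree-based cliques detect geometry}\label{sec:main}
For $k\geq3$, define the affine functions
\begin{align}
 g(\alpha)&=k-k(\tau-1)\alpha-t(k-1)(1-2\alpha),\\
 h(\alpha)&=k-k(\tau-1)\alpha-\tfrac k2(k-1)(1-2\alpha).
\end{align}
Since $g(1/2)=k(3-\tau)/2>0$, the function $g$ is positive on a nonempty interval $(\alpha_*,1/2)$. Here $\alpha_*=0$ if $t(k-1)\leq k$, and otherwise $\alpha_*$ is the root of $g$,
\begin{equation}\label{eq:astar}
 \alpha_*=\frac{t(k-1)-k}{2t(k-1)-k(\tau-1)}.
\end{equation}

\begin{theorem}\label{thm:main}
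Let $\tau\in(2,3)$, $d\geq1$, $0<T<\infty$ and $k\geq3$.
\begin{enumerate}
\item[(i)] Let $k>2T$ and $\alpha\in(\alpha_*,1/2)$, so that $g(\alpha)>\max(0,h(\alpha))$. Put $N=N_{K_k}(\alpha,\dots,\alpha)$. Then $\E N^{\CL}\lesssim n^{h(\alpha)}$, while $N^{\G}\gtrsim n^{g(\alpha)}$ with probability $1-o(1)$. For any $c\in(h(\alpha),g(\alpha))$, the test that reports geometry when $N>n^c$ errs with probability $o(1)$ in both models.
\item[(ii)] If $k>2T$, then
\begin{equation}\label{eq:value}
 B_W(K_k)=(k-1)\big(\tfrac k2-t\big)(1-2\alpha_*)>0,
\end{equation}
and this value is approached by equal exponents $\alpha\downarrow\alpha_*$.
\item[(iii)] If $k\leq2T$, then $\E N_H^{\G}(\ba)\approx\E N_H^{\CL}(\ba)$ for every graph $H$ on $k$ vertices and every $\ba$.
\end{enumerate}
In particular, geometry is detectable for every $1/T>0$.
\end{theorem}

\paragraph{Detection: proof of (i).}
We have $Q_{K_k}\leq\prod_iu_i^{k-1}$, and $\E[w_i^{k-1};w_i\leq y]=O(y^{k-\tau})$ because $k>\tau$. By~\eqref{eq:means},
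\[
 \E N^{\CL}\lesssim n^{k-\binom k2+k(k-\tau)\alpha}=n^{h(\alpha)}.
\]

In the GIRG, put $a=n^\alpha/(2L)$ and call a vertex \emph{eligible} if its weight lies in $[a,2a]$. Cut the torus into
\[
 m=\big\lceil(\mu n/a^2)^{t/d}\big\rceil^d\approx n^{t(1-2\alpha)}
\]
equal cubic cells. Two eligible vertices in one cell have $|x_i-x_j|^d\leq1/m\leq q_{ij}^t$, so they are adjacent by~\eqref{eq:p}. Let $Z$ count the $k$-sets of eligible vertices that share a cell. By~\eqref{eq:sandwich}, $N^{\G}\geq Z$ with probability $1-o(1)$.

Estimating $Z$ is the birthday problem. If $\lambda$ is the expected number of eligible vertices in a cell, then
\[
 m\lambda\approx n^{1-(\tau-1)\alpha},\qquad \E Z\sim m\lambda^k/k!\approx n^{g(\alpha)},
\]
and both exponents are positive. Disjoint $k$-sets are independent. Two $k$-sets with $j\geq1$ common vertices are both counted only if all their $2k-j$ vertices are eligible and share a cell. Such pairs contribute $O(m\lambda^{2k-j})$ to the variance, so
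\[
 \frac{\operatorname{Var}Z}{(\E Z)^2}=O\Big(\sum_{j=1}^k\frac1{m\lambda^j}\Big)=O\Big(\frac1{m\lambda}+\frac1{m\lambda^k}\Big)\to0.
\]
By Chebyshev's inequality, $Z\geq\E Z/2$ with probability $1-o(1)$. The claim about the test follows from this and from Markov's inequality for $N^{\CL}$.\hfill$\square$

\paragraph{Optimal degrees: proof of (ii).}
The right side of~\eqref{eq:value} equals $g(\alpha_*)-h(\alpha_*)$. Letting $\alpha\downarrow\alpha_*$ in (i) shows that $B_W(K_k)$ is at least this large.

For the converse, take any $\ba$ with $\E N_{K_k}^{\G}(\ba)\to\infty$ and any real $\eta<\alpha_*$. Put $Q=Q_{K_k}$, $\theta=2t/k<1$ and $z=n^{-\binom k2(1-2\eta)}$. By Lemmas~\ref{lem:holder} and~\ref{lem:deg}, $\E N_{K_k}^{\G}(\ba)\lesssim n^k\E[Q^\theta;A]$. Where $Q\geq z$, we have $Q^\theta\leq z^{\theta-1}Q=n^{g(\eta)-h(\eta)}Q$. Hence
\begin{align}
 \E N_{K_k}^{\G}(\ba)\lesssim{}&n^{g(\eta)-h(\eta)}\,\E N_{K_k}^{\CL}(\ba)\nonumber\\
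 &+n^k\,\E[Q^\theta;A,\,Q<z].\label{eq:split}
\end{align}
If $\alpha_*=0$, the last term is zero, because $Q\geq(\mu n)^{-\binom k2}>z$. If $\alpha_*>0$, then $t(k-1)>k$, so $r:=(\tau-1)/(k-1)$ is smaller than $\theta$. Where $Q<z$, we then have
\[
 Q^\theta\leq z^{\theta-r}Q^r\leq z^{\theta-r}\prod_iu_i^{\tau-1}.
\]
Since $\E[w_i^{\tau-1};w_i\leq y]=(\tau-1)\log y$, the last term of~\eqref{eq:split} is
\[
 \lesssim z^{\theta-r}n^{k-k(\tau-1)/2}=n^{g(\eta)},
\]
and $g(\eta)<0$. In both cases this term is negligible, because the left side of~\eqref{eq:split} diverges. Therefore $B_W(K_k)\leq g(\eta)-h(\eta)$. Let $\eta\uparrow\alpha_*$.\hfill$\square$

\paragraph{Small subgraphs: proof of (iii).}
Here $T>1$, so $p_{ij}\geq q_{ij}$. With Lemma~\ref{lem:holder} this gives $Q_H\leq P_H\lesssim Q_H$. Apply~\eqref{eq:means}.\hfill$\square$

\paragraph{Comparison with the optimization approach.}
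For $1/T\leq(k\tau-k-2)/(k(\tau-1))$, Eqs.~\eqref{eq:astar} and~\eqref{eq:value} are Eqs.~(31) and~(34) of~\cite{source}. For $1/T>1$ we obtain $\alpha_*=0$ and $B_W(K_k)=\binom{k-1}2$, the optimum of their Eq.~(35). In the remaining range of $1/T<1$, their program stops at the smallest distance it allows, $n^{-1/d}$, where its value is $(k-1)(k/(2T)-1)$. Part (i) achieves this value at $\alpha=(1-1/T)/2$. In that range $\alpha_*<(1-1/T)/2$, so smaller cells still contain cliques and the true power~\eqref{eq:value} is larger.

\section{The limit of plain subgraph counts}\label{sec:plain}
Michielan and Stegehuis contrast their result with plain subgraph counts, for which they place the detection limit at $1/T=1/(\tau-1)$. They obtain this value from the graph that performed best in their computations, the mountains graph $M_k$. It consists of an edge $12$ and $k-2$ further vertices joined to both $1$ and $2$. We show that the limit holds for all subgraphs.

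Put $\sigma=\tau-1$. As in~\cite{source}, we consider expected counts below the natural cutoff $W=n^{1/\sigma}$. Let $N(H)$ be the number of labeled copies of $H$ on vertices of weight at most $W$.

\begin{theorem}\label{thm:plain}
If $T\geq\tau-1$, then $\E N^{\G}(H)\approx\E N^{\CL}(H)$ for every graph $H$. If $T<\tau-1$ and $k\geq4$, then
\begin{equation}\label{eq:mountain}
 \frac{\E N^{\G}(M_k)}{\E N^{\CL}(M_k)}\gtrsim n^{(\tau-2)\left(k-2-\frac{t(k-1)}{\tau-1}\right)},
\end{equation}
and the exponent is positive for large $k$.
\end{theorem}

\paragraph{All subgraphs: $T\geq\tau-1$.}
Here $R_{ij}:=p_{ij}/q_{ij}\geq1$, so only the upper bound on the GIRG count needs proof. The idea is to trade closeness for weight. Regard $Q_H$ as a function of $u=(u_1,\dots,u_k)$ on the box $\mathcal B$ given by $1\leq w_i\leq W$, and let
\[
 \Phi=\max_{u\in\mathcal B}\ Q_H(u)\prod_iu_i^{-\sigma}.
\]
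Keeping only the weights within a factor two of a maximizer gives $\E N^{\CL}(H)\gtrsim n^{k-k\sigma/2}\Phi$.

Given $u\in\mathcal B$ and the positions, define
\[
 u_i'=\max\Big(u_i,\ \max_{j:ij\in\mathcal E_H}\min\big(\sqrt{p_{ij}},\,R_{ij}u_i\big)\Big).
\]
Then $u'\in\mathcal B$, since $u_i\leq u_i'\leq\max(u_i,1)$ and $W\geq\sqrt{\mu n}$. Every edge of $H$ has $u_i'u_j'\geq p_{ij}$. Indeed, either both factors are at least $\sqrt{p_{ij}}$, or their product is at least $R_{ij}u_iu_j\geq p_{ij}$. We claim that some forest $F\subseteq\mathcal E_H$ satisfies
\begin{equation}\label{eq:forest}
 \prod_i(u_i'/u_i)\leq\prod_{ij\in F}R_{ij}.
\end{equation}
To see this, draw an arrow from each $i$ with $u_i'>u_i$ to one neighbor $j$ that attains the maximum. For this arrow,
\[
 u_i'/u_i\leq R_{ij}\quad\text{and}\quad u_i'/u_i\leq\sqrt{R_{ij}u_j/u_i}.
\]
At most one arrow leaves each vertex, so all cycles are directed and disjoint, counting two opposite arrows as a cycle. Deleting from each cycle an arrow with the smallest $R_{ij}$ leaves a forest $F$. Off the cycles, use the first bound. Around a cycle, the second bound telescopes to $\prod\sqrt{R_{ij}}$, which is at most the product of $R_{ij}$ over the undeleted arrows of that cycle. This proves~\eqref{eq:forest}.

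Summing over all forests $F$ in $H$, we obtain
\[
 \prod_{ij\in\mathcal E_H}p_{ij}\leq Q_H(u')\leq\Phi\Big(\prod_iu_i^\sigma\Big)\sum_F\prod_{ij\in F}R_{ij}^\sigma.
\]
The edge lengths of a fixed forest are independent, and $\E_xR_{ij}^\sigma\lesssim1$ by Lemma~\ref{lem:edge}, because $\sigma\leq t$. Also $\E[u_i^\sigma;w_i\leq W]\lesssim n^{-\sigma/2}$. Therefore $\E N^{\G}(H)\lesssim n^{k-k\sigma/2}\Phi$.\hfill$\square$

\paragraph{Mountains: $T<\tau-1$.}
We use the configuration found in~\cite{source}. With probability of order $n^{-2}$, both $w_1$ and $w_2$ lie in $[W/2,W]$. In that case $q_{ij}\geq W/(2\mu n)$ on each edge of $M_k$, so all these edges are present if the $k$ positions share a cubic cell of volume at most $(W/(2\mu n))^t$. Hence
\[
 \E N^{\G}(M_k)\gtrsim n^{k-2}(W/n)^{t(k-1)}.
\]
In the Chung--Lu model, drop the edge $12$ and use $q_{ij}\leq(u_iu_j)^{\sigma/2}$, which holds because $\sigma<2$. This gives
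\[
 Q_{M_k}\leq(\mu n)^{-\sigma(k-2)}(w_1w_2)^{\sigma(k-2)/2}\prod_{i\geq3}w_i^\sigma.
\]
Since $\E[w_i^s;w_i\leq W]\lesssim W^{s-\sigma}$ for $s\geq\sigma$, we get $\E N^{\CL}(M_k)\lesssim n^{(k-2)(3-\tau)}$. Dividing proves~\eqref{eq:mountain}. The exponent is positive for large $k$ because $t<\tau-1$.\hfill$\square$

\section{Conclusion}\label{sec:conclusion}
Weak geometry remains detectable because the exponent for gathering $k$ vertices in one cell grows linearly in $k$, while the exponent for joining them without geometry grows quadratically. Inequality~\eqref{eq:holder} shows that this comparison is sharp. It yields both the threshold $k>2T$ and the exact power of degree-restricted cliques.

The negative statements, Theorem~\ref{thm:main}(iii) and the first half of Theorem~\ref{thm:plain}, concern the growth exponents of expected counts, as in~\cite{source}. They do not rule out tests that exploit constant or logarithmic factors.

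We have not determined which $k$-vertex graph maximizes $B_W$ when $k>2T$. The clique was the best in the cases computed in~\cite{source}, but this does not extend to all parameters. For $T=7/5$, Eq.~\eqref{eq:value} gives $B_W(K_4)\to0$ as $\tau\uparrow3$, whereas $B_W(K_3)=1/5$, approached as $\alpha\downarrow0$. By~\eqref{eq:means}, attaching a pendant vertex to the triangle multiplies either expected count by a factor that is $\gtrsim1$ and $\lesssim n^{2\alpha}$. The resulting four-vertex graph thus has power at least $1/5$, and it beats $K_4$ for $\tau$ near $3$. Finding the best graph for given $k$, $T$ and $\tau$ remains open.

\end{document}
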